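# The Price of an Indicator Variable: Tight Size Bounds for Control-Flow Transformations in CF-GKAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** CF-GKAT validates control-flow transformations of programs with `goto` and one *indicator variable*, which is only assigned constants and compared with constants. Transformations such as `goto`-elimination introduce further indicator variables, so their output may need rewriting before it fits the language. We determine the worst-case cost of this rewriting up to constant factors. Fix $k$ and $j$, let variables take any number of values, and count each constant as one symbol. For $1\le j<k$, turning a program of size $n$ with $k$ indicator variables into a trace-equivalent program with $j$ of them takes size
$$\Theta\big(n^{k^2/(j(k-1)+1)}\big).$$
For $k\ge1$ and $1\le j\le k+1$, the size is $\Theta(n^{(k+1)/j})$ if the result must be free of `goto`. Thus bringing $k$ variables into CF-GKAT costs $\Theta(n^k)$, eliminating `goto` within CF-GKAT costs $\Theta(n^2)$, and merging three variables into two costs $\Theta(n^{9/5})$. The lower bounds are unconditional and need only one primitive test and two actions.

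## 1 Introduction

A program can keep information in its control location or in a variable, and two classical constructions move it from one to the other. The folk form of the Böhm–Jacopini theorem [3, 11] removes every `goto` by storing the location in a fresh variable. The product construction removes a variable by making a copy of the program for each of its values.

CF-GKAT, due to Zhang, Kappé, Narváez and Naus [21], can validate transformations of both kinds. It extends Guarded Kleene Algebra with Tests (GKAT) [18] with non-local control flow and an indicator variable. For fixed sets of tests and indicator values, trace equivalence remains decidable in nearly linear time. Zhang et al. treat one variable to keep their presentation short, and their front-end selects at most one from a C function. This restriction raises two questions.

First, what does `goto`-elimination cost when the variable is already in use? In the following program it holds a return address:

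```
x := 1; goto sub; label r1; q;
x := 2; goto sub; label r2; return;
label sub; p; if x = 1 then goto r1 else goto r2
```

Adding a variable for the location takes us outside CF-GKAT. We can stay inside by removing $x$ first, but this may square the size of the program.

Second, what does it cost to merge variables? The algorithm of Erosa and Hendren [7], for example, introduces one for each label. The product construction reduces $k$ variables to $j$ in size $O(n^{k-j+1})$, whereas counting configurations only gives a lower bound of $\Omega(n^{(k+1)/(j+1)})$.

We answer both questions for every fixed number of variables. Call a program with at most $k$ indicator variables a *$k$-program*, and write
$$E(k,j)\triangleq\frac{k^2}{j(k-1)+1}.$$
Size is the number of nodes in the syntax tree. The number of indicator values is not restricted.

**Theorem 1.1.** *Fix $k,j\ge1$.*

1. *If $j<k$, every $k$-program of size $n$ has a trace-equivalent $j$-program of size $O(n^{E(k,j)})$. In the worst case, size $\Omega(n^{E(k,j)})$ is necessary.*
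2. *If $j\le k+1$, every $k$-program of size $n$ has a trace-equivalent `goto`-free $j$-program of size $O(n^{(k+1)/j})$. In the worst case, size $\Omega(n^{(k+1)/j})$ is necessary.*

*The upper bounds hold for all alphabets, and the lower bounds already hold for one primitive test and two actions.*

The upper bound in part 2 uses a single `while` loop and no `break` or `return`. The matching lower bound also holds if the result may have any reducible flowchart, so `continue`, `do`-`while` and multi-level `break` do not help. It even holds if the result may have $\varepsilon n$ labels, for a small constant $\varepsilon>0$.

Here are some of the exponents.

| Variables | `goto` in the result | Counting bound | **Exact** | Classical constructions |
|---|---|---|---|---|
| $2\to1$ | allowed | $3/2$ | $\mathbf{2}$ | $2$ |
| $3\to2$ | allowed | $4/3$ | $\mathbf{9/5}$ | $2$ |
| $4\to2$ | allowed | $5/3$ | $\mathbf{16/7}$ | $3$ |
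| $1\to1$ | forbidden | $1$ | $\mathbf{2}$ | $2$ |
| $2\to2$ | forbidden | $1$ | $\mathbf{3/2}$ | $2$ |

When the target is CF-GKAT itself ($j=1$), no front-end can improve on the classical constructions by more than a constant factor in the worst case. With two or more target variables, they can be improved polynomially whenever they are superlinear.

The reason is that a $j$-program of size $N$ has up to about $N^{j+1}$ configurations, but only about $N^j$ of them can follow an assignment or a successful comparison. To use more than $N^j$, it must spend most of its time without learning or changing the value of any variable. On our hard instances, a `goto`-free program of polynomial size cannot do this. A program with `goto` can do so to a limited extent, and $E(k,j)$ measures that extent.

*Outline.* Section 2 fixes the language and its semantics. Section 3 gives the translations, and Section 4 shows that they are optimal. Section 5 compares these results with earlier work, and Section 6 lists what remains open.

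## 2 Overview

Throughout, $k$ and $j$ are fixed, and hidden constants may depend on them. Logarithms are binary. For a tuple $x$, we write $x_{-s}$ for the tuple without its $s$-th entry.

### 2.1 Syntax

We use the syntax of [21], except that $x$ ranges over several variables. Here $t$ is a primitive test, $p$ is a primitive action, $c$ is a constant, and $\ell$ is a label.
$$
\begin{aligned}
b,b' ::={}& \mathtt{false}\mid\mathtt{true}\mid t\mid x=c\mid b\lor b'\mid b\land b'\mid\neg b\\
e,f ::={}& \mathtt{assert}\ b\mid p\mid x:=c\mid e;f\mid \mathtt{if}\ b\ \mathtt{then}\ e\ \mathtt{else}\ f\mid{}\\
&\mathtt{while}\ b\ \mathtt{do}\ e\mid\mathtt{break}\mid\mathtt{return}\mid\mathtt{goto}\ \ell\mid\mathtt{label}\ \ell
\end{aligned}
$$
In a *program*, labels are distinct, every `goto` has a target, and every `break` is inside a loop. A *while program* has no `break`, `return`, `goto` or `label`. The size $|e|$ counts all nodes of the syntax tree, including those within tests.

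Constants are natural numbers. As they are only compared for equality, we freely use strings and tuples as constants, under some fixed numbering.

### 2.2 Flowcharts and Trace Semantics

It is convenient to state the trace semantics operationally.

**Definition 2.1.** A *flowchart* is a finite directed graph with a start node. Apart from two terminal nodes, accept and reject, every node carries one of the following:

- an action, an assignment or a no-op, with one successor;
- a primitive test or an indicator test, with a true and a false successor.

A program $e$ yields a flowchart with $O(|e|)$ nodes in the usual way. Compound tests are evaluated by short-circuiting. Labels, jumps, Boolean constants and loop heads become no-ops. A `return` leads to accept, and a failed assertion leads to reject.

**Definition 2.2.** An *atom* is a truth assignment to the primitive tests. The run on atoms $\alpha_0,\alpha_1,\dots$ begins at the start node with all variables $0$. It evaluates primitive tests in the current atom, and moves to the next atom after each action. If it accepts after actions $p_1,\dots,p_i$, then $\alpha_0p_1\alpha_1\cdots p_i\alpha_i$ is a *trace*. Programs are *equivalent* if they have the same traces.

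*Remark.* As in [21], traces do not record indicator values. Zhang et al. compare programs from every initial value. The two conventions agree on programs that begin by initializing their variables, which adds only $O(1)$ to the size.

### 2.3 Reducibility

Consider a rooted directed graph in which every node is reachable. A node $v$ *dominates* $u$ if all paths from the root to $u$ contain $v$. Dominance is the ancestor relation of a tree. The graph is *reducible* if every simple cycle contains a node that dominates the whole cycle [12].

**Lemma 2.3.** *After its label nodes are deleted, the flowchart of a program is a subgraph of a reducible graph.*

*Proof.* Order the nodes as in the text, with the terminal nodes last. Remove the edges of `goto` statements, and add an edge from each node to the next. All nodes are now reachable from the first, and every loop is entered only through its head. A simple cycle contains an edge that does not go forward, and such an edge leads from within a loop to its head. The cycle therefore lies in that loop and is dominated by the head. Finally, every edge we removed ends at a label node. ∎

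We call a nonempty set of nodes strongly connected if the subgraph it induces is. This includes singletons.

**Lemma 2.4.** *For every nonempty set $K$ of nodes of a reducible graph, there is a node $v$ such that each strongly connected subset of $K\setminus\{v\}$ has at most $|K|/2$ elements.*

*Proof.* Take a lowest node $v$ of the dominator tree whose subtree $T_v$ contains more than half of $K$. Let $K'\subseteq K\setminus\{v\}$ be strongly connected. Edges entering $T_v$ end at $v$, so $K'$ is disjoint from $T_v$ or contained in it. In the first case we are done.

In the second case, each edge within $K'$ lies on a simple cycle within $K'$. That cycle is dominated by one of its nodes, so it lies in the subtree of a single child of $v$. Hence $K'$ lies in one such subtree, which contains at most half of $K$. ∎

## 3 Translation Procedures

Fix a source program with variables $x_1,\dots,x_k$. Let $n=2^h$ be the least power of two exceeding the number of nodes in its flowchart. After renaming, all its constants are strings in $\{0,1\}^h$, and the initial value is $0^h$. The target variables are $y_1,\dots,y_j$.

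### 3.1 Lookups and Transfers

Suppose the value of $y$ is known to lie in a finite set $D$. Any predicate of $y$ can then be written as a disjunction of size $O(|D|)$. Any update $y:=\varphi(y)$ can be written as a chain of conditionals of size $O(|D|)$. We call both *lookups*.

Passing a string from one variable to another is harder. A table indexed by both variables is too large, and passing one bit at a time loses a logarithmic factor. We avoid this loss by making both variables shrink during the transfer.

**Lemma 3.1 (Transfer).** *Let $y$ hold $(d,\mathit{ok})\in D\times\{0,1\}$, let $z$ hold $(q,w)\in Q\times\{0,1\}^b$, and let $\varphi:D\to\{0,1\}^b$. Each operation below is implemented by a loop-free while program of size $O(|D|+|Q|2^b)$ that uses only $y$ and $z$ and preserves the other components.*

- *Copy: set $w$ to $\varphi(d)$.*
- *Compare: set $\mathit{ok}$ to $0$ if $w\ne\varphi(d)$.*

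*Proof.* By padding with a zero, assume that $b$ is even. For $b=0$ there is nothing to do. Otherwise write $w=w_1w_2$ and $\varphi(d)=\varphi_1(d)\varphi_2(d)$, where the first factors have two bits.

Partition each fibre of $\varphi_2$ into pairs and at most one singleton. Let $D'$ be the set of all parts, so that $|D'|\le(|D|+2^{b-2})/2$. An element $d$ is determined by its part $[d]$ and one bit $i(d)$. Put $\varphi'([d])\triangleq\varphi_2(d)$ and $Q'\triangleq Q\times\{0,1\}$. Copying proceeds as follows.

1. Branch on $i(d)$, and update $z$ to $((q,i(d)),w_2)$.
2. Update $y$ to $([d],\mathit{ok})$.
3. Perform the operation recursively for $D'$, $Q'$ and $\varphi'$.
4. Branch on the bit $i(d)$ stored in $z$, and restore $d$ in $y$.
5. Branch on $\varphi_1(d)$. Remove the stored bit from $z$, and prepend $\varphi_1(d)$ to its string.

To compare, first test whether $w_1=\varphi_1(d)$. This is a disjunction of four conjunctions of lookups. If it fails, clear $\mathit{ok}$. Otherwise run the same five steps, with a comparison in step 3. In this case step 5 restores $w$.

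Correctness follows by induction. For the size, let $\mu=|D|+|Q|2^b$. The program consists of a constant number of lookups of size $O(\mu)$ and one recursive instance, whose parameter is
$$|D'|+|Q'|2^{b-2}\le\tfrac12|D|+\tfrac18 2^b+\tfrac12|Q|2^b\le\tfrac58\mu .$$
The sizes thus sum to $O(\mu)$. ∎

We apply the lemma in the following setting. The variable $y_1$ holds $(d,\mathit{ok})$ with $|D|\le2^m$, and each of $y_2,\dots,y_j$ holds a string of a fixed length at most $m$. A *field* is a fixed list of bit positions in these strings. One application of Lemma 3.1 for each of $y_2,\dots,y_j$ copies any function of $d$ into a field, or compares it with the field, in total size $O(2^m)$.

### 3.2 Eliminating Gotos

With transfers available, the location and the source variables can be spread evenly over the target variables.

**Theorem 3.2.** *For $1\le j\le k+1$, the source has an equivalent while program with $j$ variables, one loop, and size $O(n^{(k+1)/j})$.*

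*Proof.* Let $m=\lceil(k+1)h/j\rceil$, so that $m\ge h$. Cut the string $x_1\cdots x_k$ at fixed places into $w_1,\dots,w_j$, where $w_1$ has at most $m-h$ bits and the others have at most $m$. This is possible because $jm-h\ge kh$. When the source is at node $v$, we store $((v,w_1),\mathit{ok})$ in $y_1$ and $w_r$ in $y_r$ for $r\ge2$.

After initialization, the target repeats these steps while $v$ is not terminal.

1. Set $\mathit{ok}$ to $1$.
2. For each $s$: if $v$ tests $x_s$, compare the bits of $x_s$ with the constant of $v$; if $v$ assigns $x_s$, copy that constant into them. The bits lying in $w_1$ take one lookup on $y_1$, and the others form a field.
3. For each action $p$: if $v$ carries $p$, execute it. For each primitive test $t$: if $v$ carries $t$ and $t$ is false, clear $\mathit{ok}$.
4. Replace $v$ by its successor, chosen according to $\mathit{ok}$ if $v$ is a test.

After the loop, the target asserts that $v$ is accept. Each iteration simulates one source step, so the traces agree.

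In step 3, the lookups for a given $p$ or $t$ only list values of $y_1$ whose node carries that symbol. Their total size is therefore $O(2^m)$. The rest consists of a constant number of lookups and transfers. ∎

### 3.3 Eliminating Variables

If the target may use `goto`, it can hold information in its own location as well. We put the source location there, along with a short *tag* from each source variable but the first. The tag of $x_1$ goes in $y_1$.

A comparison whose tags differ can be decided immediately. If the tags agree, or if the instruction is an assignment, one tag becomes redundant. Dropping that tag leaves just enough room to move everything in the location into $y_1$, after which a shared routine can finish the instruction.

**Theorem 3.3.** *For $1\le j<k$, the source has an equivalent $j$-program of size $O(n^{E(k,j)})$.*

*Proof.* Put
$$\tau\triangleq\left\lceil\frac{(k-j+1)\,h}{j(k-1)+1}\right\rceil,\qquad m\triangleq h+(k-1)\tau .$$
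Then $\tau\le h$ and $m=E(k,j)\,h+O(1)$. Moreover,
$$k(h-\tau)\le(j-1)m, \tag{1}$$
as this rearranges to $(k-j+1)h\le(j(k-1)+1)\tau$.

Write $x_s=u_sw_s$, where the tag $u_s$ has $\tau$ bits. We represent the source at node $v$ as follows:

- the target is at the label $(v,u_2,\dots,u_k)$, one of at most $2^m$;
- $y_1$ holds $u_1$;
- $y_2,\dots,y_j$ hold the string $w_1\cdots w_k$ in pieces of at most $m$ bits, which is possible by (1).

The target starts by setting up this representation. If $v$ does not mention a variable, the code at its labels performs the instruction directly and jumps to the next label, or terminates. This takes constant size per label.

Now suppose that $v$ tests or assigns $x_s$, with constant $uw$ where $|u|=\tau$. We proceed in three stages.

*Filtering.* If $v$ is a test, compare $u_s$ with $u$. For $s\ge2$ the outcome is known from the label, and for $s=1$ it is the single test $y_1=u$. If the tags differ, jump to the label of the false successor. In all remaining cases, including assignments, the tag of $x_s$ after the instruction is $u$, which is determined by $v$.

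*Saving the location.* Set $y_1$ to $((v,u_{-s}),1)$. For $s=1$ this is one assignment. For $s\ge2$, jump to an auxiliary label indexed by $v$ and the tags other than $u_1$ and $u_s$, and perform a lookup on $y_1$ there. There are at most $2^{m-\tau}$ auxiliary labels, each with a lookup of size $O(2^\tau)$.

*Finishing.* Jump to one of $2k$ shared routines, chosen by $s$ and by whether $v$ is a test or an assignment. The routine compares the field $w_s$ with $w$, or copies $w$ into it. Since $d=(v,u_{-s})$ has at most $2^m$ possible values and determines $w$, this takes size $O(2^m)$. Afterwards, the value of $y_1$ determines the next source node and all $k$ tags. A chain of $O(2^m)$ conditionals puts the first tag in $y_1$ and jumps to the appropriate label.

Each source step is thus simulated by finitely many target steps that restore the representation. The total size is $O(2^m)$. ∎

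**Example 3.4.** Let $k=3$ and $j=2$, with $h$ divisible by $5$. Tags have $2h/5$ bits. A label holds the source location and two tags, or $9h/5$ bits. The variable $y_2$ holds three remainders of $3h/5$ bits, again $9h/5$ in all. The target has size $O(n^{9/5})$.

## 4 Lower Bounds

We now show that, for each $k$, one family of programs is a worst case for both translations and every $j$.

### 4.1 The Bookmark Program

We use the existence of expanders [4]: there is $\beta>0$ such that, for all large even $n$, some 3-regular graph $\Gamma$ on $n$ vertices has at least $\beta|S|$ edges leaving every set $S$ of at most $n/2$ vertices.

Put $\eta\triangleq\min(1/4,\beta/13)$. If $|Z|\le\eta n$, then $\Gamma-Z$ has a component with more than $n/2$ vertices. Otherwise, some union of its components would have between $n/4$ and $n/2$ vertices, and at most $3|Z|<\beta n/4$ outgoing edges. We call the large component $\mathrm{big}(Z)$. If $Z\subseteq Z'$ and $|Z'|\le\eta n$, then $\mathrm{big}(Z')\subseteq\mathrm{big}(Z)$.

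Let $n=2^h$ be large, and identify the vertices of $\Gamma$ with $\{0,1\}^h$. We use one primitive test $t$ and two actions $p_0,p_1$. Atoms then serve as input bits, and actions as output bits.

**Definition 4.1.** A *state* of the *bookmark program* $B_{k,n}$ is a pair $(c,x)$, consisting of a position $c\in\{0,1\}^h$ and bookmarks $x_1,\dots,x_k\in\{0,1\}^h$. All are initially $0^h$. The program repeatedly reads and performs one of these commands:

| Command | Effect |
|---|---|
| $\mathsf{shift}_b$, for $b\in\{0,1\}$ | drop the first bit of $c$ and append $b$ |
| $\mathsf{step}_i$, for $1\le i\le3$ | move $c$ to its $i$-th neighbour in $\Gamma$ |
| $\mathsf{save}_s$, for $1\le s\le k$ | set $x_s$ to $c$ |
| $\mathsf{load}_s$, for $1\le s\le k$ | set $c$ to $x_s$ |
| $\mathsf{halt}$ | return |

Commands are coded by strings of a fixed length $\lambda=O(1)$, and unused codes mean $\mathsf{halt}$. After reading each bit of a command, the program outputs the first bit of $c$. The command takes effect after the last of these outputs.

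This is a $k$-program of size $O(n)$. Each position $c$ has a label $\ell_c$, followed by a decision tree of depth $\lambda$. For $\mathsf{load}_s$, the leaf jumps to a shared chain of statements "`if` $x_s=c'$ `then goto` $\ell_{c'}$", one for each $c'$. Every other leaf needs at most an assignment and a jump.

To *shift in* a string means to issue the $h$ shifts given by its bits. This prints the old position and installs the string as the new one. It follows that every state is reachable. It also follows that one fixed command sequence prints the entire state: shift in $0^h$, and then, for each $s$, issue $\mathsf{load}_s$ and shift in $0^h$.

### 4.2 Hits and Marked States

Let $f$ be any $j$-program equivalent to $B_{k,n}$, with $j\ge1$. From now on, command sequences do not contain $\mathsf{halt}$. Appending $\mathsf{halt}$ to such a sequence yields a trace of $B_{k,n}$, and hence of $f$. Since $f$ is deterministic, it completes every command sequence with the same output as $B_{k,n}$.

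We run the flowchart of $f$ with an input buffer. A *site* consists of a node and a buffer of at most $\lambda$ bits. A *configuration* consists of a site and the values of $y_1,\dots,y_j$. When the buffer is empty, as it is initially, the next step fetches a command into it. Otherwise the node is executed, with the first buffered bit as the current atom. An action removes that bit.

Let $\kappa\triangleq2^{\lambda+1}$, and let $N$ be $\kappa$ times the number of nodes. Each node has at most $\kappa$ sites. Thus $N$ bounds both the number of sites and the number of values each variable can take, and $N=O(|f|)$.

For a reachable configuration $\gamma$, let $\mathrm{st}(\gamma)$ be the state of $B_{k,n}$ after all commands fetched on the way to $\gamma$, including any command in progress. This depends only on $\gamma$, because from $\gamma$ we can finish the current command and print the state.

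**Definition 4.2.** A *hit* is a step that performs an assignment or a successful indicator test. A state is *marked* if it equals $\mathrm{st}(\gamma)$ for a configuration $\gamma$ that some run enters by a hit.

**Lemma 4.3.** *At most $N^j$ states are marked. No hit occurs during a command that leads to an unmarked state.*

*Proof.* After a hit on $y_r$, the value of $y_r$ is the constant written at that node. The resulting configuration is therefore determined by the site of the hit and the other $j-1$ values. The second claim follows from the definitions. ∎

Given a site and a command sequence, the *default path* is the sequence of sites obtained by letting every indicator test fail. A run follows the default path, with its variables unchanged, until its first hit.

### 4.3 Programs with Fewer Variables

We bring $f$ to a configuration whose site knows the position, while its variables depend only on the bookmarks. We then ask it to save the position in each of the $k$ bookmarks, in separate runs, and examine the first hit of each run.

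Below, $H$ denotes Shannon entropy. One random variable *determines* another if the second is a function of the first.

**Theorem 4.4.** *For $1\le j<k$, every $j$-program equivalent to $B_{k,n}$ has size $\Omega(n^{E(k,j)})$.*

*Proof.* Note that $(k+1)/j>E(k,j)$, since $(k+1)(j(k-1)+1)-jk^2=k+1-j>0$. We may therefore assume $N^j\le n^{k+1}/(4h)$.

*Separating the position from the variables.* For every state, fix a command sequence that reaches it. Choose positions $a,c,c'$ and bookmarks $x$ uniformly and independently. Reach $(a,x)$ by its fixed sequence, shift in $c$, and then shift in $c'$.

The state after each of these $2h$ shifts is uniform. By Lemma 4.3 and a union bound, with probability at least $1/2$ none of the shifts has a hit. Fix $a$ and $c'$ so that this holds for a set $P_0$ of at least $n^{k+1}/2$ pairs $(c,x)$.

For a pair in $P_0$, let $V$ be the site and $Y=(Y_1,\dots,Y_j)$ the values just after $c$ has been shifted in. On $P_0$ we have:

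- (a) $x$ determines $Y$, because the variables have not changed since $(a,x)$ was reached.
- (b) $V$ determines $c$, because shifting in $c'$ follows the default path from $V$ and prints $c$.
- (c) $(V,Y)$ determines $(c,x)$, which is its state.

*Probing.* For each $s$, continue from $(V,Y)$ with $\mathsf{save}_s$, followed by the sequence that prints the state. The output determines $(c,x_{-s})$. So does every configuration after $\mathsf{save}_s$ is fetched, because the bookmarks in its state are $x$ with $x_s$ replaced by $c$. We give $s$ one of $2j$ types.

- We say $s$ *reads* $y_r$ if the first hit is a test of $y_r$. Let $U_s$ be the site of that test. Then $U_s$ determines $Y_r$. Hence $(U_s,Y_{-r})$ determines the configuration, and with it $(c,x_{-s},Y)$.
- We say $s$ *writes* $y_r$ if the first hit is an assignment to $y_r$. If there is no hit, we say $s$ writes $y_1$. For this type, $(V,Y_{-r})$ determines $(c,x_{-s})$. To see this, follow the default path from $V$. If it contains an assignment, the first one and $Y_{-r}$ give the configuration after the hit. If it does not, the path gives the entire output.

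Choose $P\subseteq P_0$ with $|P|\ge|P_0|/(2j)^k$ on which all $k$ types are constant. Let $(C,X)$ be uniform on $P$, so that $V$, $Y$ and $U_s$ become random variables. Write $g=\log N$ and $\Delta=1+k\log(2j)$. Then
$$H(C,X)\ge(k+1)h-\Delta. \tag{2}$$
By (a) and $H(X)\le kh$,
$$H(C)\ge H(C\mid Y)\ge H(C\mid X)\ge h-\Delta. \tag{3}$$

*Case 1: at least $k-1$ indices read.* If $s$ reads $y_r$, then
$$H(C,X)\le H(U_s,Y_{-r})+H(X_s\mid U_s,Y_{-r})\le jg+H(X_s\mid C,X_{-s},Y). \tag{4}$$
On the other hand, the chain rule, (c), (b) and (3) give
$$\sum_{s=1}^kH(X_s\mid C,X_{-s},Y)\le H(X\mid C,Y)\le H(V\mid C)=H(V)-H(C)\le g-h+\Delta .$$
Sum (4) over $k-1$ reading indices and apply (2). We obtain
$$(k-1)\big((k+1)h-\Delta\big)\le(k-1)jg+g-h+\Delta .$$
This rearranges to $k^2h-k\Delta\le(j(k-1)+1)g$, so $N=\Omega(n^{E(k,j)})$.

*Case 2: two indices write the same variable $y_r$.* Now $(V,Y_{-r})$ determines $C$, $X_{-s}$ and $X_{-s'}$ for some $s\ne s'$. It thus determines $(C,X)$, and $H(C,X)\le jg$.

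*Case 3: at least two indices write, all to different variables.* Since $j<k$, some index $s_0$ reads a variable $y_{r_0}$. Some index $s$ writes a variable $y_r$ with $r\ne r_0$. As $U_{s_0}$ determines $Y_{r_0}$, and $(U_{s_0},Y)$ determines $C$, we have
$$g\ge H(U_{s_0})\ge H(Y_{r_0})+H(U_{s_0}\mid Y)\ge H(Y_{r_0})+H(C\mid Y).$$
By (3), $H(Y_{r_0})\le g-h+\Delta$. The triple $(V,Y_{-r},X_s)$ determines $(C,X)$, and $Y_{r_0}$ is one of the $j-1$ entries of $Y_{-r}$. Hence
$$H(C,X)\le g+(j-2)g+(g-h+\Delta)+h=jg+\Delta .$$

In Cases 2 and 3, inequality (2) gives the stronger bound $N=\Omega(n^{(k+1)/j})$. ∎

*Remark.* The cases explain the asymmetry in Theorem 3.3. There, saving to $x_1$ overwrites $y_1$, while saving to any other bookmark first reads $y_1$. Cases 2 and 3 show that treating a second bookmark like $x_1$ would forfeit all that `goto` has gained.

### 4.4 Programs with Structured Control Flow

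If few states are marked, then for some choice of bookmarks, $f$ must follow walks through a large part of $\Gamma$ using its location alone. A reducible flowchart needs exponentially many nodes to do so.

**Theorem 4.5.** *For $k,j\ge1$ there is $\varepsilon>0$ with the following property. Let $f$ be a $j$-program equivalent to $B_{k,n}$. If deleting at most $\varepsilon n$ nodes from its flowchart leaves a subgraph of a reducible graph, then $|f|=\Omega(n^{(k+1)/j})$.*

*Proof.* Put $\varepsilon=\eta/(3\kappa)$, and suppose that $N^j\le\eta n^{k+1}/3$. By Lemma 4.3 and averaging, there are bookmarks $x$ for which
$$Z_0\triangleq\{c:(c,x)\text{ is marked}\}$$
has at most $\eta n/3$ elements.

For $Z\supseteq Z_0$ with $|Z|\le\eta n$, let $\mathcal G(Z)$ be the graph of all reachable configurations whose state lies in $\mathrm{big}(Z)\times\{x\}$. Its edges are the steps between these configurations. The graph is finite and nonempty, so it has a strongly connected component with no outgoing edges. Call such a component a *trap* for $Z$. Every trap $R$ has three properties.

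- Its configurations have the same variable values, because no edge of $\mathcal G(Z)$ is a hit. Thus each node occurs in at most $\kappa$ of them.
- Every position in $\mathrm{big}(Z)$ occurs in $R$. Indeed, we can finish the current command and walk to that position by $\mathsf{step}$ commands without leaving $\mathcal G(Z)$.
- The nodes occurring in $R$ form a strongly connected set in the flowchart.

These properties let us remove any set $F$ of nodes from a trap $R$, provided that $|Z|+\kappa|F|\le\eta n$. Form $Z'$ by adding to $Z$ the positions of the configurations in $R$ whose node is in $F$. By the first property, this adds at most $\kappa|F|$ positions. By the second, $R$ meets $\mathcal G(Z')$. The intersection is closed under the edges of $\mathcal G(Z')$, so it contains a trap for $Z'$. No node of $F$ occurs in that trap.

Start with a trap for $Z_0$, and remove the at most $\varepsilon n$ nodes named in the hypothesis. Now $|Z|\le2\eta n/3$, and the nodes of the trap form a strongly connected set $K$ in a reducible graph. Removing the node supplied by Lemma 2.4 leaves a trap with at most $|K|/2$ nodes, and adds at most $\kappa$ positions to $Z$.

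We can halve in this way $\lfloor\varepsilon n\rfloor$ times while keeping $|Z|\le\eta n$. The last trap is nonempty, so $N\ge2^{\lfloor\varepsilon n\rfloor}$. For large $n$, this contradicts the assumed bound on $N$. ∎

*Proof of Theorem 1.1.* The upper bounds are Theorems 3.3 and 3.2. Since $|B_{k,n}|=O(n)$ for every large power of two $n$, Theorem 4.4 gives the first lower bound. By Lemma 2.3, Theorem 4.5 applies to all programs with at most $\varepsilon n$ labels. Labels can be dropped from a `goto`-free program, so the second lower bound follows. ∎

*Remark.* Both lower bounds use only the flowchart of the target. They therefore extend to any additional syntax that compiles to flowcharts of linear size, subject in Theorem 4.5 to the stated condition on the flowchart.

## 5 Related Work

### 5.1 Kleene Algebra and Indicator Variables

KAT+B! [8] adds mutable Boolean tests to Kleene Algebra with Tests. CF-GKAT [21] has one variable with many values, and removes it by a product when lowering to GKAT automata. Later work gives symbolic, on-the-fly decision procedures [20], and a complete calculus for bisimilarity that supports several variables and `continue` [19]. These works concern deciding and proving equivalences.

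Theorem 1.1 gives a quantitative reason to support several variables directly, as [19] does. It bounds the size of translations, and does not give a time lower bound for a checker that avoids translating.

### 5.2 Goto Elimination

The case $j=k+1$ of Theorem 3.2 is the classical single-loop construction, whose history is traced by Harel [11]. Without variables, structured control flow is less expressive than `goto` [13, 14], and no finite set of regular control-flow operations closes the gap [6]. Theorem 3.2 shows that an indicator variable already in use can take the place of a fresh one at polynomial cost, if its range may grow.

Lipton, Eisenstat and DeMillo [15] prove trade-offs between size and slowdown for structured simulations of `goto` programs. Carter, Ferrante and Thomborson [5] prove an exponential lower bound for making flow graphs reducible by node splitting. Our targets may re-encode their variables arbitrarily, and may take any number of steps between actions.

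### 5.3 Succinctness and Techniques

The closest earlier study we know is that of Abrahamson [1], who adds `goto` and Boolean variables to regular expressions. He shows that eliminating the variables has doubly exponential cost. That setting is nondeterministic and has unboundedly many two-valued variables. Ours is deterministic and has a fixed number of many-valued variables, some of which remain. Trade-offs between states and registers are also known for cost register automata [2], whose registers compute the output. We know of no earlier bounds for our problem beyond the classical constructions and the counting argument in Section 1.

Two of our arguments have clear precedents. The halving argument in Theorem 4.5 adapts McNaughton's method for loop complexity [16], together with the use of separators and expanders by Gruber and Holzer [9, 10]. Lemma 4.3 is what makes that method applicable in the presence of variables. Passing a large symbol through small control in several rounds goes back to Shannon [17], and Lemma 3.1 adds the compression that keeps the total size linear.

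## 6 Conclusion and Future Work

For fixed numbers of indicator variables, we have determined up to constant factors the worst-case size of reducing their number and of eliminating `goto`. For CF-GKAT with its single variable, the classical constructions are optimal. With more target variables, the optimal exponents are $k^2/(j(k-1)+1)$ with `goto`, for $j<k$, and $(k+1)/j$ without it, for $j\le k+1$.

Our hard programs use `goto`, and structured sources may be easier. Consider translating $k$-variable while programs into $j$-variable while programs, with $1\le j<k$. Theorem 3.2 gives size $O(n^{(k+1)/j})$. It also turns $B_{k-1,n}$ into a $k$-variable while program of linear size, so Theorem 4.5 gives $\Omega(n^{k/j})$. The exact exponent remains open. So does the full trade-off between size and labels, for targets with more labels than Theorem 4.5 allows but fewer than Theorem 3.3 uses.
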